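# Breaking the Curse of Multiagency at High Accuracy: An Exponential Separation between Fictitious and Rectangular Robust Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov games (RMGs) with fictitious uncertainty sets were introduced as a class in which a robust coarse correlated equilibrium (CCE) can be learned without the curse of multiagency. The curse has since been broken for the classical $(s,\boldsymbol a)$-rectangular sets as well. We show that the two models are nevertheless exponentially far apart at high accuracy.

We count the policy evaluations needed to reach accuracy $\varepsilon$ with horizon $H$ and action sets of sizes $A_i$. With fictitious sets, $O(\sum_iA_i\log(H/\varepsilon))$ evaluations per state and step suffice, in place of the known $\widetilde O(H^3/\varepsilon^2)$. Our main result is that with rectangular sets, $\min\{\prod_iA_i,1/\varepsilon\}$ evaluations are necessary and sufficient, up to logarithms and factors polynomial in $\sum_iA_i$ and $H$. The lower bound allows arbitrary linear measurements of the nominal model at exponential precision, and any output format. It covers every $f$-divergence ball except the contamination sets, for which the two models coincide.

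The separation also holds without an oracle. In games with additive rewards and transitions under total variation uncertainty, a fictitious robust CCE can be computed in polynomial time, while listing a rectangular one is PPADS-hard.

## 1 Introduction

Policies for multi-agent systems are often trained in one environment and deployed in another. Robust Markov games guard against this mismatch by letting each agent maximize its worst-case return over transition kernels near a nominal one. If agent $i$ has $A_i$ actions, the nominal kernel has a row for each of the $\prod_iA_i$ joint actions. An algorithm whose cost scales with this product suffers from the *curse of multiagency*.

The two main constructions of the uncertainty set differ in the order of two operations. With $(s,\boldsymbol a)$-*rectangular* sets, an agent takes the worst case around each row and then averages over the other agents' actions. With the *fictitious* sets of Shi et al. (2024b), it averages the rows first and then takes the worst case.

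### 1.1 Open questions at high accuracy

**Whether the order matters.** For fictitious total variation (TV) sets, the Robust-Q-FTRL algorithm of Shi et al. (2024b) learns an $\varepsilon$-robust CCE from $\mathrm{poly}(S,H,\sum_iA_i)\cdot\widetilde O(\varepsilon^{-4})$ samples, where $S$ is the number of states. Wang (2026) recently proved a bound of the same form for rectangular TV sets. At fixed accuracy, therefore, neither model is cursed.

**The number of policy evaluations.** In both algorithms, $\varepsilon^{-4}$ is the product of two factors:

- one factor $\varepsilon^{-2}$ is the sampling cost of evaluating one policy;
- the other is the number of policies evaluated.

The first factor disappears when the nominal model can be integrated directly. The second is a property of the equilibrium search. In standard games it can be reduced to $\log(1/\varepsilon)$ without the curse (Papadimitriou and Roughgarden, 2008), even if the output must be a short list of joint actions (Jiang and Leyton-Brown, 2015). This leads to our question:

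> *How far can the number of policy evaluations in an RMG be reduced without the curse of multiagency, and does the answer depend on the uncertainty set?*

### 1.2 Contributions

Write $d=\sum_iA_i$ and $A=\prod_iA_i$. Table 1 summarizes the answer.

| Result | Uncertainty set | Evaluations per state and step |
|---|---|---|
| Shi et al. (2024b) | fictitious | $\widetilde O(H^3/\varepsilon^2)$ |
| Shi et al. (2024a) | rectangular | $A$ |
| Wang (2026) | rectangular | $\mathrm{poly}(d,H)\cdot\widetilde O(1/\varepsilon^2)$ |
| **Theorem 1** | fictitious | $O(d\log(H/\varepsilon))$ |
| **Theorem 1** | rectangular | $\widetilde O(\min\{A,\ dH^2/\varepsilon\})$ |
| **Theorems 2 and 3 (lower bounds)** | rectangular | $\widetilde\Omega(\min\{A,\ 1/\varepsilon\})/\mathrm{poly}(d)$ |

*Table 1: The number of policies or joint actions evaluated to find an $\varepsilon$-robust CCE.*

- **A tight lower bound.** With rectangular sets, the full curse returns at $\varepsilon\approx1/A$, and every curse-free rate $\varepsilon^{-p}$ has $p\ge1$. This holds against queries strong enough to give the rate $\log(1/\varepsilon)$ in standard and fictitious games. Among $f$-divergence balls, contamination sets are the only exception. For TV, the bound survives exact answers and known rewards.
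- **A limit on simplifying the fictitious solution.** Shi et al. (2024b) define a robust CCE as a mixture of product policies. The same lower bounds hold in their model if these policies must be deterministic. The logarithmic rate thus needs both the fictitious set and randomized components.
- **An explicit example.** We separate the models computationally in two-step games whose nominal version is solved by dominant actions (Theorem 4).

These results concern evaluations and running time. They do not raise the known lower bound on the number of samples.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The simplex over $\mathcal X$ is $\Delta(\mathcal X)$, and $\mathbf 1_E$ is the indicator of a set or point $E$. Total variation distance is $\mathrm{TV}$. A tilde hides logarithmic factors.

### 1.3 Related works

**Learning in RMGs.** Besides the works in Table 1, Jiao and Li (2024) obtain minimax rates for contamination sets with a fixed number of agents. Gai and Shi (2026) extend the fictitious model to linear function approximation. The CCE lower bounds of Shi et al. (2024a,b) come from single-agent instances and scale with $\max_iA_i$.

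**Complexity of correlated equilibria.** Our upper bounds apply the cutting-plane scheme of Papadimitriou and Roughgarden (2008), which builds on Hart and Schmeidler (1989).

The closest lower bounds are those of Babichenko and Barman (2015) and Hart and Nisan (2018). They show that exact equilibria cost $2^{\Omega(n)}$ when payoffs can be queried only at single joint actions. We borrow their device of summing the deviation gains at a joint action. Their bounds cannot extend to expected-payoff queries, because standard games are easy with such queries.

Anagnostides et al. (2026) prove hardness of correlated equilibria when strategy sets are high-dimensional. Our computational result concerns CCEs with two actions per agent.

**Lower-bound techniques.** We use the link between linear sketches and communication (Alon et al., 1999) and the information argument of Bar-Yossef et al. (2004). Theorem 3 uses a divergence bound from adaptive sensing (Arias-Castro et al., 2013). Making a planted solution exchangeable with a hidden one is an idea of Raz and Wigderson (1992), developed by Göös and Pitassi (2018).

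## 2 Preliminaries

### 2.1 Markov games and robust backups

A game has $n$ agents, a state space $\mathcal S$ of size $S$, action sets $\mathcal A_i$ of sizes $A_i\ge2$, and horizon $H$. Its *nominal model* consists of rewards $r_{i,h}(s,a)\in[0,1]$ and transition rows $P^0_{h,s,a}\in\Delta(\mathcal S)$.

Let $\rho(Q,P)=\sum_sP(s)f(Q(s)/P(s))$ be an $f$-divergence, with the usual extension where $P(s)=0$. Here $f$ is convex and lower semicontinuous, may take the value $+\infty$, and has $f(1)=0$. Then $\rho$ is jointly convex and lower semicontinuous, and it satisfies the data-processing inequality. Agent $i$ has a radius $\sigma_i$ and the *robust backup*

$$\Phi_i(P,V)=\min\{QV:\ Q\in\Delta(\mathcal S),\ \rho(Q,P)\le\sigma_i\}.$$

This function is convex in $P$ and monotone in $V$, and it commutes with adding a constant to $V$.

### 2.2 Robust coarse correlated equilibria

Fix a step $h$, a state $s$, a product distribution $x\in\prod_j\Delta(\mathcal A_j)$, and a continuation value $V$. With expectations over $a_{-i}\sim x_{-i}$, the two models value an action $b\in\mathcal A_i$ at

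$$
\begin{aligned}
q^{\sf fic}_{i,h,s}(b;x,V)&=\mathbb E\,r_{i,h}(s,(b,a_{-i}))+\Phi_i\big(\mathbb E\,P^0_{h,s,(b,a_{-i})},V\big),\\
q^{\sf rec}_{i,h,s}(b;x,V)&=\mathbb E\,r_{i,h}(s,(b,a_{-i}))+\mathbb E\,\Phi_i\big(P^0_{h,s,(b,a_{-i})},V\big).
\end{aligned}
$$

A candidate solution $\xi$ assigns to each $(h,s)$ a distribution $\xi_{h,s}$ over product distributions. For either choice of $q$, start from zero at step $H+1$ and define

$$
\begin{aligned}
V^\xi_{i,h}(s)&=\mathbb E_{x\sim\xi_{h,s}}\mathbb E_{b\sim x_i}\,q_{i,h,s}(b;x,V^\xi_{i,h+1}),\\
V^{\star,\xi}_{i,h}(s)&=\max_b\mathbb E_{x\sim\xi_{h,s}}\,q_{i,h,s}(b;x,V^{\star,\xi}_{i,h+1}).
\end{aligned}
$$

We call $\xi$ a fictitious or rectangular *$\varepsilon$-robust CCE* if $V^{\star,\xi}_{i,1}(s)-V^\xi_{i,1}(s)\le\varepsilon$ for all $i$ and $s$.

For rectangular sets, this is the definition of Shi et al. (2024a), applied to the correlated policy induced by $\xi$. For fictitious sets, these are the recursions through which Shi et al. (2024b, Appendix C.1) analyze their algorithm. In particular, a deviation is chosen before $x$ is drawn. A literal reading of their displayed definition would let it depend on $x$, and would ask for a mixture of Nash equilibria.

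## 3 When the Two Models Coincide

The two definitions agree in two situations. First, call $\xi$ *pure* if every $x$ in its support is a point mass. For such $\xi$ we have $q^{\sf fic}=q^{\sf rec}$.

Second, call the balls of radius $\sigma$ *contamination sets* if, for some fixed $\varrho\in[0,1]$, the ball around each $P$ is $(1-\varrho)P+\varrho\Delta(\mathcal S)$. The backup is then affine in $P$, so it commutes with averaging.

A scalar function detects the second situation:

$$F(p)=\min\{p':\ \rho(\mathrm{Ber}(p'),\mathrm{Ber}(p))\le\sigma\}.$$

**Proposition 1.** *The function $F$ is convex, and $\Phi(P,\mathbf 1_E)=F(P(E))$ whenever $0<P(E)<1$. Unless the balls are contamination sets, $F$ is not affine on $(0,1)$.*

The proof is in Appendix B. For TV with $\sigma<1$, for KL, and for $\chi^2$, the function $F$ vanishes exactly up to $\sigma$, $1-e^{-\sigma}$, and $\sigma/(1+\sigma)$, respectively. None of these balls is a contamination set when $\sigma>0$.

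## 4 High-Accuracy Equilibria: Algorithm and Theory

### 4.1 Problem setting and goal

**Access to the model.** A *policy evaluation* at $(h,s,x)$ returns, for every $i$ and $b\in\mathcal A_i$, the averages of $r_{i,h}(s,(b,a_{-i}))$ and $P^0_{h,s,(b,a_{-i})}$ over $a_{-i}\sim x_{-i}$. Each entry is accurate to a tolerance $\tau$. The sampling subroutine of Robust-Q-FTRL estimates exactly these quantities.

Our lower bounds allow more. A *linear query* is any vector $\phi$ with $\|\phi\|_1\le1$, indexed by the entries of $(r,P^0)$. Its answer is $\langle\phi,(r,P^0)\rangle$, to within $\tau$. Linear queries can read single entries and can average under correlated policies. One policy evaluation costs $d(S+1)$ of them.

**Goal.** An algorithm may be adaptive, randomized, and computationally unbounded. It must output an $\varepsilon$-robust CCE with probability at least $2/3$, for every game and every oracle that respects the tolerance. The size of its output is not charged.

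### 4.2 Algorithm design

Let $\eta=\varepsilon/(8H)$ and $K=\lceil3d\ln(6H^2/\varepsilon)\rceil$. We proceed backward from $\widehat V_{i,H+1}=0$. At $(h,s)$, one evaluation gives estimates $\widehat q_i(b;x)\in[0,H-h+1]$ of $q^{\sf fic}_{i,h,s}(b;x,\widehat V_{i,h+1})$. From these we form the *gain vector* $G(x)\in[-H,H]^d$, with entries

$$G(x)_{i,b}=\widehat q_i(b;x)-\langle x_i,\widehat q_i(\cdot\,;x)\rangle.$$

**Algorithm 1** (at one pair $(h,s)$).

1. Let $\mathcal C_1$ be the simplex on the $d$ pairs $(i,b)$.
2. For $k=1,\dots,K$, stopping early if $\mathcal C_k$ is empty:
   - Let $\lambda^k$ be the centroid of $\mathcal C_k$. Set $x_i\propto\lambda^k_{i,\cdot}$ for each $i$.
   - *Fictitious version:* set $x^k=x$.
   - *Rectangular version:* draw $a\sim x$ until the point mass at $a$ satisfies $\langle\lambda^k,G(a)\rangle\le3\eta$. Let $x^k$ be that point mass. Evaluate no joint action twice.
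   - Set $\mathcal C_{k+1}=\{\lambda\in\mathcal C_k:\langle\lambda,G(x^k)\rangle>3\eta\}$.
3. Choose a distribution $\xi_{h,s}$ on the $x^k$ with $\mathbb E\,G(x)\le6\eta$ in every coordinate. Set $\widehat V_{i,h}(s)=\mathbb E\langle x_i,\widehat q_i(\cdot\,;x)\rangle$.

### 4.3 Theoretical guarantees

Throughout, $0<\varepsilon\le1/2$.

**Theorem 1 (Upper bounds).** *Suppose that $\tau\le\varepsilon p_{\min}/(24H^2)$, where $p_{\min}\ge0$ is the smallest entry of $P^0$. For TV it is enough that $\tau\le\varepsilon/(24H^2S)$. For each state and step, Algorithm 1 uses*

- *at most $K=O(d\log(H/\varepsilon))$ evaluations to return a fictitious $\varepsilon$-robust CCE;*
- *at most $\min\{A,\,9KH^2/\varepsilon\}$ evaluations in expectation to return a pure rectangular $\varepsilon$-robust CCE.*

Our main result shows that the gap between these two bounds is unavoidable.

**Theorem 2 (Lower bound).** *Fix an $f$-divergence and a common radius $\sigma>0$ whose balls are not contamination sets. There is $c=c(\rho,\sigma)>0$ such that the following holds for all $n\ge3$, all action-set sizes, and all $\tau\in(0,1/2]$. On games with $H=2$ and $S=n+2$, finding a rectangular $\varepsilon$-robust CCE takes at least*

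$$\left\lfloor\frac{c\,\min\{\prod_iA_i,\ 1/\varepsilon\}}{d^{6}\log_2(1/\tau)}\right\rfloor$$

*linear queries. The same bound holds for finding a pure fictitious $\varepsilon$-robust CCE.*

The hard instances have $p_{\min}=\Omega(1/n)$, so Theorems 1 and 2 apply to them at a common tolerance. With two actions per agent and $\varepsilon=2^{-n}$, the fictitious problem takes $O(n^2)$ evaluations per state and step. The rectangular problem on the same nominal games takes $2^n/\mathrm{poly}(n)$.

For TV, the lower bound needs neither rounding error nor unknown rewards.

**Theorem 3 (Exact answers).** *Fix a TV radius $\sigma\in(0,1)$. There is $c=c(\sigma)>0$ such that the following holds for $n\ge3$ agents with two actions each, $H=2$, and $S=O(n^4)$. Both tasks of Theorem 2 take at least $\lfloor c\min\{2^n,1/\varepsilon\}/n^{10}\rfloor$ linear queries, even if $\tau=0$ and the rewards are known.*

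**A separation without an oracle.** Following Raghavan et al. (1985), call a game *additive* if each reward and each transition probability is a sum of terms that each depend on one agent's action. In the nominal version of such a game, backward induction gives every agent a dominant action at every stage. We give the terms and $\varepsilon$ as rationals in binary.

The problem SINK-OF-LINE defines the class PPADS, which contains PPAD (Papadimitriou, 1994; Beame et al., 1998). Its input is a pair of circuits $\mathsf{Su},\mathsf{Pr}:\{0,1\}^m\to\{0,1\}^m$ with $\mathsf{Pr}(0)=0\ne\mathsf{Su}(0)$. A solution is any $x$ with $\mathsf{Pr}(\mathsf{Su}(x))\ne x$.

**Theorem 4 (Additive games).** *Fix a rational TV radius $\sigma\in(0,1)$. For additive games:*

1. *A fictitious $\varepsilon$-robust CCE can be computed in polynomial time.*
2. *Computing a rectangular $\varepsilon$-robust CCE as a weighted list of joint actions is PPADS-hard, even with $H=2$ and two actions per agent.*
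3. *Suppose that a rectangular $\varepsilon$-robust CCE can be computed in polynomial time as a mixture of product policies, or in any other format with polynomial-time computable marginals. Then SINK-OF-LINE instances with a unique solution can be solved in polynomial time.*

The last problem is hard under cryptographic assumptions (Bitansky et al., 2015).

**Comparisons with prior works.** Theorem 1 improves the dependence of Robust-Q-FTRL's evaluation count on $\varepsilon$ exponentially. The price is a factor $d$ and a centralized algorithm. Theorem 2 shows that the rectangular model admits at most a quadratic improvement, which Theorem 1 attains. Theorems 2–4 also show that the purification step of Jiang and Leyton-Brown (2015) does not carry over to fictitious RMGs.

**Technical insights.** We build games in which every accurate CCE must put mass on one hidden joint action, the *sink*, and must respond to a bit stored there. The sink is the end of a path encoded in the payoffs.

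Two devices hide it. Random closed loops prevent the algorithm from following the path. Decoy paths, whose rewards are cancelled by their robust backups, prevent it from locating the sink by averaging. A decoy comes in two types. Each has no effect on payoffs, but their sum in the nominal model is a real path, because the backup is not affine. Detecting a real path therefore amounts to detecting an intersection of two sets.

## 5 Conclusion

The order of averaging and taking the worst case decides whether the curse of multiagency can be broken at high accuracy. Fictitious sets keep the logarithmic rate of standard games. Rectangular $f$-divergence sets lose it unless they are contamination sets. We have not optimized the polynomial factors in $d$, and we leave open whether Theorem 4 holds with a constant number of states.

## Appendix A. Preliminaries

### A.1 Two-step games

All hard instances have $H=2$ and a common radius $\sigma$. At the first step, the rewards $r_i(a)$ and the row $P_a$ do not depend on the state. At the second step, agent $i$ receives a reward $V_i(s)$ that does not depend on the actions. The final transition is irrelevant, and we take it to be uniform.

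Put $u_i(a)=r_i(a)+\Phi(P_a,V_i)$. Let $\xi$ be a rectangular, or a pure fictitious, $\varepsilon$-robust CCE. The law $\pi$ of its first joint action at a fixed initial state satisfies

$$\mathbb E_{a\sim\pi}[u_i(b,a_{-i})-u_i(a)]\le\varepsilon\qquad\text{for all } i,b. \tag{1}$$

For TV and any $V$ with $\min V=0$, we use the standard formula

$$\Phi(P,V)=\int_0^\infty\big(P(V>t)-\sigma\big)_+\,dt. \tag{2}$$

Indeed, each tail can lose at most $\sigma$. Moving the top $\sigma$ of the mass to a minimizer of $V$ attains this bound for all $t$.

**Lemma 1 (Step functions).** *Consider TV with $\sigma\in(0,1)$ and actions $\{0,1\}$. Let $W$ be a positive integer, and let each $z_i(a_{-i})\in[-W,W]$ always lie within $1/4$ of an integer. Let*

$$g_i=\sum_{l=1}^{\ell_i}c_{il}\mathbf 1\{z_i>\theta_{il}\},\qquad \sum_l|c_{il}|\le C,$$

*where $\theta_{i1}<\theta_{i2}<\cdots$ lie in $(\mathbb Z+\frac12)\cap[-W-1,W+1]$. There is a two-step game with $r_i=0$ and $2+\sum_i(\ell_i+1)$ states such that*

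$$u_i(1,a_{-i})-u_i(0,a_{-i})=\kappa g_i(a_{-i}),\qquad \kappa=\frac{\min\{\sigma,1-\sigma\}}{16nC(W+1)}.$$

*The rewards $V_i$ do not depend on the functions $z_j$. The row $P_a$ is a fixed affine function of $a$ and the numbers $z_j(a_{-j})$.*

*Proof.* Put $\mu=\min\{\sigma,1-\sigma\}/n$ and $\gamma=\mu/(4W+4)$. The states are $\top$, $\bot$, and a block $\{(i,l):0\le l\le\ell_i\}$ for each agent. Give mass $\sigma-\mu/2$ to $\top$, mass $\mu$ to each block, and the rest to $\bot$. For $l\ge1$, give the set $\{(i,l'):l'\ge l\}$ mass

$$\mu/2+\gamma y_{il},\qquad y_{il}=z_i-\theta_{il}+\tfrac14\mathrm{sgn}(c_{il})\,a_i.$$

These numbers lie in $[0,\mu]$ and decrease with $l$, so they define a distribution.

Let $V_i$ equal $1$ at $\top$, equal $\sum_{l'\le l}|c_{il'}|/C$ at $(i,l)$, and vanish elsewhere. By (2),

$$u_i=\frac\gamma C\sum_l|c_{il}|\,(y_{il})_+.$$

Since $|z_i-\theta_{il}|\ge1/4$, changing $a_i$ from $0$ to $1$ changes $(y_{il})_+$ by $\frac14\mathrm{sgn}(c_{il})\mathbf 1\{z_i>\theta_{il}\}$. ∎

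A threshold at $-W-\frac12$ supplies a constant term in $g_i$.

### A.2 A fact from communication complexity

Let $\nu$ give probability $1/2$ to $(0,0)$ and probability $1/4$ to each of $(1,0)$ and $(0,1)$. The next lemma is the set-disjointness argument of Bar-Yossef et al. (2004), in the form we need.

**Lemma 2.** *Consider a deterministic $L$-bit protocol between two parties holding $\alpha,\beta\in\{0,1\}^M$. Let $\Pi^k_{ab}$ be the law of its transcript when $(\alpha_k,\beta_k)=(a,b)$ and the other pairs are independent with law $\nu$. Then*

$$\frac1M\sum_k\mathrm{TV}(\Pi^k_{00},\Pi^k_{11})\le3\sqrt{L/M}.$$

*Proof.* Let $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$. We use three facts from that paper:

- $\mathsf h$ is a metric, and $\mathrm{TV}\le\sqrt2\,\mathsf h$.
- If a uniform bit selects between $P$ and $Q$, the resulting sample carries at least $\mathsf h^2(P,Q)$ bits of information about it.
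- In any protocol with private randomness on two input bits, $\mathsf h(\Pi_{00},\Pi_{11})=\mathsf h(\Pi_{10},\Pi_{01})$.

Generate pair $k$ by a fair coin $\omega_k$ that selects which entry is a uniform bit, the other entry being zero. The pairs are independent given $\omega$, so $\sum_kI(\alpha_k,\beta_k;\Pi\mid\omega)\le L$.

Given $\omega_{-k}$, the other coordinates act as private randomness. For the transcript laws conditioned on $\omega_{-k}$, we therefore have

$$\mathbb E\,\mathsf h^2(\Pi_{00},\Pi_{11})\le2\,\mathbb E\big[\mathsf h^2(\Pi_{00},\Pi_{10})+\mathsf h^2(\Pi_{00},\Pi_{01})\big]\le4I(\alpha_k,\beta_k;\Pi\mid\omega).$$

Convexity of TV and Jensen's inequality bound the average in the lemma by $\sqrt{8L/M}$. ∎

## Appendix B. Proof for Section 3

The set $\{(p',p):\rho(\mathrm{Ber}(p'),\mathrm{Ber}(p))\le\sigma\}$ is closed and convex. Hence $F$ is convex on $[0,1]$, and $0\le F(p)\le p$.

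Data processing gives $Q(E)\ge F(P(E))$ for every $Q$ in the ball around $P$. When $0<P(E)<1$, equality is attained by rescaling $P$ separately on $E$ and on its complement.

Now suppose that $F$ is affine on $(0,1)$. Then $F(p)=(1-\varrho)p$ there for some $\varrho\in[0,1]$, and $F(1)\ge1-\varrho$ by convexity. Taking $E$ to be a singleton shows that every $Q$ in the ball satisfies $Q\ge(1-\varrho)P$.

Conversely, let $P$ have full support. The rescaled distribution for $E=\mathcal S\setminus\{s\}$ is $(1-\varrho)P+\varrho\mathbf 1_s$, so this point lies in the ball. Lower semicontinuity extends this to all $P$. By convexity, the ball equals $(1-\varrho)P+\varrho\Delta(\mathcal S)$. ∎

## Appendix C. Proof of Theorem 1

**Step 1: accuracy of an evaluation.** Replace each returned row by a distribution $P'$ within $\tau$ of it in every entry. Then $P'$ is within $2\tau$ of the true row $P$ in every entry. Clip the returned rewards to $[0,1]$.

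For TV, (2) bounds the error of the backup by $HS\tau$. For other divergences there is nothing to prove if $\tau=0$. Otherwise put $\theta=2\tau/p_{\min}$. Each of $P,P'$ dominates $(1-\theta)$ times the other, so convexity bounds the error by $\theta H$. In all cases $\widehat q$ is accurate to within $\eta$.

**Step 2: each round cuts off the centroid.** In the fictitious version, $x_i\propto\lambda^k_{i,\cdot}$ gives $\langle\lambda^k,G(x)\rangle=0$.

In the rectangular version, let $u_i(a)=r_{i,h}(s,a)+\Phi_i(P^0_{h,s,a},\widehat V_{i,h+1})$. The variable

$$Y=\sum_{i,b}\lambda^k_{i,b}\,[u_i(b,a_{-i})-u_i(a)]$$

has mean zero under $a\sim x$ and is at least $-H$. By Markov's inequality, $Y\le\eta$ with probability at least $\eta/(H+\eta)$. Any such draw is accepted, since $|Y-\langle\lambda^k,G(a)\rangle|\le2\eta$. A round thus takes at most $9H^2/\varepsilon$ draws in expectation.

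**Step 3: the mixture exists.** Suppose it does not. The minimax theorem gives $\lambda^\star$ with $\langle\lambda^\star,G(x^k)\rangle>6\eta$ for all $k$. The last set $\mathcal C_k$ then contains $\lambda^\star+\frac{3\eta}{2H}(\mathcal C_1-\lambda^\star)$, so the loop did not stop early.

By Grünbaum (1960), an open halfspace that misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $(3\eta/(2H))^{d-1}\le(1-1/e)^K$. This contradicts the choice of $K$.

**Step 4: summing over steps.** The backup is monotone and commutes with constants. Backward induction gives

$$V^\xi_{i,h}\ge\widehat V_{i,h}-(H-h+1)\eta,\qquad V^{\star,\xi}_{i,h}\le\widehat V_{i,h}+7(H-h+1)\eta.$$

The gap is at most $8H\eta=\varepsilon$. In the rectangular version $\xi$ is pure, so the two definitions of the gap agree. ∎

## Appendix D. Proof of Theorem 2

### D.1 Proof pipeline

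**Step 1: extracting curvature.** By Proposition 1, there are $c_0>0$ and an interval $[p^\star-\delta^\star,p^\star+\delta^\star]\subset[c_0,1-c_0]$ with

$$\kappa^\star=F(p^\star+\delta^\star)+F(p^\star-\delta^\star)-2F(p^\star)>0.$$

Let $J=\lceil16n/c_0\rceil$. Then $\kappa^\star$ is a weighted sum of the second differences of step $\delta^\star/J$ at the points $p^\star+j\delta^\star/J$, for $|j|<J$. The weights are $J-|j|$, and they sum to $J^2$. So one of these second differences, at some point $p$, is at least $\kappa^\star/J^2$.

Put $\kappa=c_1d^{-3}$, where $c_1\le1/8000$ is small enough in terms of $(\rho,\sigma)$. By continuity, there are $0=\delta_0<\delta_1<\delta_2\le c_0/(16n)$ such that

$$F(p+\delta_j)+F(p-\delta_j)-2F(p)=j\kappa,\qquad j=0,1,2. \tag{3}$$

Convexity makes $F$ $(2/c_0)$-Lipschitz on $[c_0/2,1-c_0/2]$. Hence $|F(p\pm\delta_j)-F(p)|\le1/8$.

**Step 2: payoffs with a hidden sink.** Let $m=n-2$ and

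$$N^\star=\min\Big\{\prod_{i\le m}A_i,\ \frac{\kappa}{(n+3)\varepsilon}\Big\}\ \ge\ c_1d^{-4}\min\{A,1/\varepsilon\}.$$

We may assume $N^\star\ge800d$, since otherwise the claimed bound is zero for small $c$.

Choose a box $\mathcal V=\prod_{i\le m}[A_i']$ with $1\le A_i'\le A_i$ and size $N\in[N^\star/2,N^\star]$. This is possible because lengthening one side by one at most doubles the size. Agents $1,\dots,m$ jointly choose $v\in\mathcal V$. The last two agents choose $a_{n-1},a_n\in\{0,1\}$. Every remaining action is a duplicate of one of these.

A *site* is a pair $(i,v)$ with $i\le m$, or a triple $(n-1,v,a_{n-1})$. A *table* $U$ assigns a number to each site. A *line* is the set of sites of one agent obtained by varying only that agent's action. Define

$$(DU)(v)=\sum_{i\le m}\Big(\frac1{A_i'}\sum_{b\in[A_i']}U_i(b,v_{-i})-U_i(v)\Big).$$

For $w,t\in\mathcal V$ and $\chi\in\{0,1\}$, let $v^i=(t_1,\dots,t_i,w_{i+1},\dots,w_m)$. Let $\mathcal L_i$ be the line of agent $i$ through $v^{i-1}$ and $v^i$. The *path table* $\Gamma(w,t,\chi)$ is

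$$\Gamma_i=\mathbf 1_{v^i}-\mathbf 1_{v^{i-1}}-\mathbf 1_{\mathcal L_i}\quad(i\le m),\qquad\Gamma_{n-1}=-\mathbf 1\{v=t,\ a_{n-1}\ne\chi\}.$$

Its entries lie in $\{0,-1,-2\}$. Telescoping gives $D\Gamma=\mathbf 1_w-\mathbf 1_t$. Its *footprint* is the union of $\mathcal L_1,\dots,\mathcal L_m$ and the line of agent $n-1$ at $t$.

Fix an origin $o\in\mathcal V$, and let $B$ be the average of $\Gamma(w,o,0)$ over $w\in\mathcal V$. Then $DB=1/N-\mathbf 1_o$. A table $U$ defines the payoffs

$$\bar U_i=U_i+B_i\quad(i\le m),\qquad\bar U_{n-1}=U_{n-1}+\mathbf 1\{a_{n-1}\ne a_n\},\qquad\bar U_n=\mathbf 1\{a_{n-1}=a_n\}.$$

We next define a random mask. To a grid step $v\to v'$ that changes coordinate $i$ by $\pm1$, associate the table that equals $\mathbf 1_{v'}-\mathbf 1_v$ for agent $i$ and zero for the others. There are two kinds of *generators*:

- the indicator of a line;
- the sum of the four steps around a unit square, with one orientation fixed per square.

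Let $Z$ be the sum of all generators with independent uniform coefficients in $[R]$, where $R=900d^2$. Then $DZ=0$, and $Z_{n-1}$ is constant on each line. Each site is in the support of at most $4n$ generators, so $|Z|\le1800d^3$.

**Lemma 3 (The sink's bit matters).** *For each $t$ there are disjoint sets $\mathcal E_{t,0},\mathcal E_{t,1}$ of distributions with the following property. For every value of $Z$, each $\pi$ that satisfies (1) for the payoffs $\kappa\bar U$, with $U=Z+\Gamma(o,t,\chi)$, lies in $\mathcal E_{t,\chi}$.*

**Step 3: nominal models with decoys.** A *decoy* is a triple $\vartheta_k=(w_k,t_k,\chi_k)$ together with two bits $(\alpha_k,\beta_k)$. In a list of decoys, call $k$ *clean* if its footprint meets no other decoy's footprint.

At a site in the footprint of a clean $k$, let $-j$ be the entry of $\Gamma(\vartheta_k)$, and set

$$z=(\alpha_k-\beta_k)\delta_j,\qquad y=-\alpha_k[F(p+\delta_j)-F(p)]-\beta_k[F(p-\delta_j)-F(p)].$$

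At all other sites, and for agent $n$, set $y=z=0$. Write $y_i(a)$ and $z_i(a)$ for the values at the site of agent $i$ selected by $a$.

The states are $[n]\cup\{\top,\bot\}$, and $V_i=\mathbf 1_{\{i,\top\}}$. Given a table $U$ and a list of decoys, define

$$r_i(a)=\tfrac12+\kappa\bar U_i(a)+y_i(a),\qquad P_a(i)=\frac{c_0}{2n}+z_i(a),\qquad P_a(\top)=p-\frac{c_0}{2n},$$

and put the remaining mass on $\bot$.

We only use tables $U$ equal to $Z$ plus one or two path tables. For these, $|\bar U|\le2000d^3$, so the rewards lie in $[0,1]$. Every transition probability is at least $c_0/(4n)$. By Proposition 1, $u_i(a)=r_i(a)+F(p+z_i(a))$.

The construction has three properties.

- **(P1)** For fixed $U$ and fixed triples, the nominal model is affine in $(\alpha,\beta)$.
- **(P2)** If no decoy has bits $(1,1)$, then $y+F(p+z)=F(p)$ at every site. Hence $u_i=\kappa\bar U_i+\text{const}$.
- **(P3)** Deleting a clean decoy with bits $(0,0)$ leaves the nominal model unchanged. So does deleting a clean decoy $k$ with bits $(1,1)$ while adding $\Gamma(\vartheta_k)$ to $U$.

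For the last claim, bits $(1,1)$ give $z=0$ and $y=-j\kappa$ by (3). Deleting a clean decoy does not change which other decoys are clean.

**Step 4: two indistinguishability lemmas.** Fix an algorithm that makes $T\ge1$ queries. The oracle answers a query of true value $x$ by $\tau\lfloor x/\tau+\zeta\rfloor$, with a fresh uniform $\zeta\in[0,1)$.

Let $M=\lfloor N/(200d)\rfloor$. A *random decoy* has a uniform triple and, independently, bits drawn from $\nu$. For a table $X$, let $\mathsf L(X)$ be the law of the output on the model with table $Z+X$ and $M-1$ independent random decoys.

**Lemma 4 (Inserting a path).** *There is a universal $c_2>0$ such that, if $T\log_2(T/\tau)\le c_2M$, then for every path table $X$ and a uniform triple $\vartheta$,*

$$\mathbb E_\vartheta\,\mathrm{TV}\big(\mathsf L(X),\,\mathsf L(X+\Gamma(\vartheta))\big)\le0.05.$$

**Lemma 5 (Exchanging endpoints).** *For all $w,t,t',\chi,\chi'$, the laws of*

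$$Z+\Gamma(o,t,\chi)+\Gamma(w,t',\chi')\qquad\text{and}\qquad Z+\Gamma(o,t',\chi')+\Gamma(w,t,\chi)$$

*are within $0.01$ in total variation.*

**Step 5: summing up.** Assume the hypothesis of Lemma 4, and write $\mathsf L_{t,\chi}=\mathsf L(\Gamma(o,t,\chi))$. Draw $w,t,t',\chi,\chi'$ independently and uniformly. Insert the path $(w,t',\chi')$, exchange the endpoints, and remove the path $(w,t,\chi)$. Lemmas 4 and 5 give

$$\mathbb E\,\mathrm{TV}(\mathsf L_{t,\chi},\mathsf L_{t',\chi'})\le0.05+0.01+0.05=0.11.$$

The triangle inequality through $\mathsf L_{t',\chi'}$ then yields

$$\mathbb E_t\,\mathrm{TV}(\mathsf L_{t,0},\mathsf L_{t,1})\le0.22. \tag{4}$$

If the algorithm is correct, (P2) and Lemma 3 give $\mathsf L_{t,\chi}(\mathcal E_{t,\chi})\ge2/3$. Thus $\mathrm{TV}(\mathsf L_{t,0},\mathsf L_{t,1})\ge1/3$ for every $t$, contradicting (4).

It follows that $T\log_2(T/\tau)>c_2M$, and $M=\Omega(c_1d^{-5}\min\{A,1/\varepsilon\})$. We may assume $T\le A\le2^d$, so that $\log_2(T/\tau)\le2d\log_2(1/\tau)$. The theorem follows. ∎

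### D.2 Proof of auxiliary lemmas

**Proof of Lemma 3.** Put $\eta=\varepsilon/\kappa$, and let $\mathcal E_{t,\chi}$ be the set of $\pi$ satisfying

$$
\begin{aligned}
\pi(v=t)&\ge1/N-m\eta,\\
\pi(v=t,\ a_{n-1}\ne\chi)+\pi(a_n\ne\chi)-\pi(a_{n-1}\ne a_n)&\le\eta,\\
\pi(a_{n-1}\ne a_n)&\le1/2+\eta.
\end{aligned}
$$

Each inequality follows from (1). For the first, average over $b$, sum over $i\le m$, and use $D(U+B)=1/N-\mathbf 1_t$. The second is the deviation of agent $n-1$ to $\chi$, in which $Z_{n-1}$ cancels. The third is the average of the two deviations of agent $n$.

Suppose that $\pi$ lies in both sets. Adding the second inequality for $\chi=0,1$ and using the third gives $\pi(v=t)\le4\eta$. The first then gives $1/N\le(n+2)\eta$. This contradicts $N\le N^\star\le1/((n+3)\eta)$. ∎

**Proof of Lemma 4.** Use the table $Z+X$ and $M$ decoys with independent uniform triples. Give $\alpha$ to one party and $\beta$ to the other. Treat $Z$, the triples, the algorithm's coins, and the variables $\zeta$ as public randomness.

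By (P1), each query has value $x_0+x_1(\alpha)+x_2(\beta)$, where $x_0$ is public and $|x_1|,|x_2|\le1$. The parties announce $x_1$ and $x_2$ to within $\tau/(1000T)$ and apply the oracle's rounding to the resulting sum. This takes $L=O(T\log_2(T/\tau))$ bits in all.

Each simulated answer differs from the oracle's answer with probability at most $2/(1000T)$. Hence the simulated output differs from the true output with probability at most $0.002$.

Choose $c_2$ so that $3\sqrt{L/M}\le0.03$. Apply Lemma 2 for each value of the public randomness, and average. For some index $k$, the expected distance between $\Pi^k_{00}$ and $\Pi^k_{11}$ is at most $0.03$.

Let $\mathsf L_{ab}^{\vartheta}$ be the law of the true output given $\vartheta_k=\vartheta$ and $(\alpha_k,\beta_k)=(a,b)$, with the other decoys random. The simulated output is a function of the transcript and the public randomness. Convexity of TV therefore gives

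$$\mathbb E_\vartheta\,\mathrm{TV}(\mathsf L^\vartheta_{00},\mathsf L^\vartheta_{11})\le0.034.$$

A fixed line of agent $i\le m$ lies in a random footprint with probability $A_i'/N$. For agent $n-1$ this probability is $1/N$. So, given $\vartheta_k$, decoy $k$ fails to be clean with probability at most $Md/N\le0.005$.

By (P3), $\mathsf L^\vartheta_{00}$ is within $0.005$ of $\mathsf L(X)$, and $\mathsf L^\vartheta_{11}$ is within $0.005$ of $\mathsf L(X+\Gamma(\vartheta))$. The three bounds sum to less than $0.05$. ∎

**Proof of Lemma 5.** Consider the difference of the two deterministic shifts. The entries of agent $n-1$ cancel. What remains is $4m$ signed line generators, plus the sum of the steps along a closed grid walk $o\to t\to w\to t'\to o$ of length at most $4d$.

Bubble-sort the steps of this walk by coordinate. Exchanging two adjacent steps in different coordinates keeps the walk inside the box and changes the sum by one signed square generator. At most $8d^2$ exchanges are needed. In the sorted walk, the steps in each coordinate are consecutive and return to their starting point, so their sum is zero.

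The difference is thus a sum of at most $8d^2+4m\le9d^2$ signed generators. Shifting one uniform coefficient by $\pm1$ changes its law by $1/R$ in total variation. The total change is at most $9d^2/R=0.01$. ∎

## Appendix E. Proof of Theorem 3

We keep the tables and the mask of Appendix D, and replace the decoys by Gaussian noise.

**Step 1: the nominal model.** Let $\Lambda(U)$ list, for each line with two sites, the value of $U$ at the second site minus its value at the first. For the tables we use, these are integers of size $O(n^3)$. Let

$$z=\Lambda(U)+\mathcal N(0,\varsigma^2I),\qquad\varsigma^2=\frac1{128n}.$$

The noise is drawn once and is part of the game. All its entries lie in $[-1/4,1/4]$ with probability at least $1-2n2^ne^{-4n}\ge0.99$.

Let $z_i(a_{-i})$ be the entry of $z$ on the line selected by $a_{-i}$, or zero if agent $i$ has no two-site lines. Apply Lemma 1 with $g_i$ equal to the integer nearest to $z_i$. Here $W$, $C$, and $\ell_i$ are $O(n^3)$. This gives $S=O(n^4)$ and $\kappa\ge c(\sigma)n^{-7}$. Use this $\kappa$ in the definition of $N^\star$.

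Add the first-step rewards $\frac12+\kappa(\bar U_i-U_i)$, with $U_n=0$. They do not depend on $U$, so all rewards are known. When the noise is small, all deviation gains equal those of $\kappa\bar U$, and Lemma 3 applies. When it is not, we still answer queries by the same affine formula in $z$.

**Step 2: inserting a path.** Let $\mathsf L(X)$ now be the law of the output for $U=Z+X$ in this model. Fix $Z$ and the algorithm's coins. Each query is an affine function of $z$. By Gram–Schmidt, we may assume that the query directions $\phi_1,\dots,\phi_T$ are orthonormal. Given the past, the $j$th answer is then Gaussian with mean $\langle\phi_j,\Lambda(U)\rangle$ and variance $\varsigma^2$.

By the chain rule, the KL divergence between the transcripts under $X$ and under $X+\Gamma(\vartheta)$ is

$$\frac1{2\varsigma^2}\sum_{j\le T}\mathbb E\,\langle\phi_j,\Lambda(\Gamma(\vartheta))\rangle^2.$$

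The expectation is under $X$, so the law of $\phi_j$ does not depend on $\vartheta$.

The vector $\Lambda(\Gamma(\vartheta))$ has at most $n$ nonzero entries, each of size at most $2$. For uniform $\vartheta$, a given entry is nonzero with probability at most $2/N$. Cauchy–Schwarz gives $\mathbb E_\vartheta\langle\phi,\Lambda(\Gamma(\vartheta))\rangle^2\le8n/N$ for every unit vector $\phi$. By Pinsker's and Jensen's inequalities,

$$\mathbb E_\vartheta\,\mathrm{TV}\big(\mathsf L(X),\mathsf L(X+\Gamma(\vartheta))\big)\le16n\sqrt{T/N}.$$

**Step 3: summing up.** If $T\le N/(320n)^2$, this bound is at most $0.05$, and (4) follows as before. Correctness gives $\mathsf L_{t,\chi}(\mathcal E_{t,\chi})\ge0.66$, so $\mathrm{TV}(\mathsf L_{t,0},\mathsf L_{t,1})\ge0.32$, a contradiction. Finally, $N=\Omega_\sigma(n^{-8}\min\{2^n,1/\varepsilon\})$. ∎

## Appendix F. Proof of Theorem 4

**Step 1: the fictitious case.** In an additive game, a policy evaluation is computed exactly by linearity, and the backup is computed by (2). Run the fictitious version of Algorithm 1 with the ellipsoid method (Grötschel et al., 1988) in place of centroids. Choose $x_i$ arbitrarily if $\lambda_{i,\cdot}=0$.

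After polynomially many cuts, the remaining volume is below the threshold in Step 3 of Appendix C. A linear program then finds the mixture. Rounding $\widehat V$ to $O(\log(H/\varepsilon))$ bits at each step keeps all numbers short and changes only the constant in $\eta$. This proves part 1.

**Step 2: circuits as linear equations.** Write $\mathsf{Su}$ and $\mathsf{Pr}$ with NAND gates. A gate with inputs $w,w'$ gets two bits $o,o'$ and the equation

$$w+w'=2(1-o)+o'.$$

Its unique Boolean solution is $o=\mathrm{NAND}(w,w')$ and $o'=w\oplus w'$.

Create one agent for each bit of $x,y\in\{0,1\}^m$, and one for each gate bit of $\mathsf{Su}(x)$ and of $\mathsf{Pr}(y)$. Let $n$ be the number of agents. Among the joint actions that satisfy all gate equations, let $E$ contain those with $y=\mathsf{Su}(x)$, and let $E'$ contain those with $x=\mathsf{Pr}(y)$.

Every point of $E\setminus E'$ contains a solution $x$. The point $a^0\in E'$ with $x=y=0$ is not in $E$.

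**Step 3: a telescoping identity.** The set $E$ is generated by leaving $x$ free and then forcing, in order, the gates of $\mathsf{Su}$, the bits of $y$, and the gates of $\mathsf{Pr}$. Let $f_k$ be $2^k$ times the indicator that the first $k$ forced bits are correct. If the $k$th forced bit belongs to agent $j$ and has correct value $b_j$, then

$$f_k-f_{k-1}=(1-2a_j)\,g^E_j,\qquad g^E_j=(1-2b_j)f_{k-1}.$$

The function $g_j^E$ does not depend on $a_j$. Set $g_j^E=0$ for the free bits. Writing $\operatorname{div}g=\sum_j(1-2a_j)g_j$, we obtain

$$\operatorname{div}g^E=2^{n-m}\mathbf 1_E-1.$$

Define $g^{E'}$ in the same way, leaving $y$ free and forcing the gates of $\mathsf{Pr}$, then $x$, then the gates of $\mathsf{Su}$. Use the same order within each circuit. Define $g^0$ by forcing all $n$ bits to their values in $a^0$, so that $\operatorname{div}g^0=2^n\mathbf 1_{a^0}-1$. For $g=g^{E'}-g^E-2^{-m}g^0$,

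$$\operatorname{div}g=2^{-m}+2^{n-m}(\mathbf 1_{E'}-\mathbf 1_E-\mathbf 1_{a^0})\ \ge\ 2^{-m}-2^{n-m}\mathbf 1_{E\setminus E'}. \tag{5}$$

**Step 4: realizing $g$ by an additive game.** Fix an agent $j$. Each of $g_j^E$ and $g_j^{E'}$ is zero or a product of two factors:

- the indicator that all equations preceding its own equation hold;
- a function of at most three *local* bits, namely the inputs of its equation and, for a second gate bit, the first bit of that gate.

For a bit of $x$ or $y$, only one system of preceding equations occurs. For a gate bit, one of the two systems contains the other.

Let $z^1$ and $z^2$ be the sums of the residuals of the smaller and the larger system, weighted by distinct powers of $10$. Take $z^2=z^1$ if there is only one system. Residuals are integers of size at most $3$, so each sum vanishes exactly when its system holds.

Let $z^0$ be an integer affine form that encodes the local bits and the distance $\sum_{j'<j}|a_{j'}-a^0_{j'}|$. It takes $O(n)$ values, and it determines $g_j^0$. Then $g_j$ is determined by $z^0$ and the two events $\{z^1=0\}$ and $\{z^1=z^2=0\}$.

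Take an integer $W_0$, of polynomial bit length, larger than twice every value of $|z^1|$ and $|z^2|$. Put

$$z_j=W_0^2z^0+W_0z^1+z^2.$$

Each value of $z^0$ corresponds to an interval of values of $z_j$, and the two events cut out nested subintervals of it. So $g_j$ is a step function, with $O(n)$ steps, of the integer affine form $z_j(a_{-j})$.

Lemma 1 now gives, in polynomial time, a two-step game in which agent $j$ gains $\kappa g_j$ by switching from action $0$ to action $1$. Its kernel is affine in $a$, so the game is additive.

**Step 5: reading off a solution.** Set $\varepsilon=\kappa\eta$ with $\eta=2^{-n-3}/n$. Summing (1) over all agents and both deviations gives $\mathbb E_\pi\operatorname{div}g\le2n\eta\le2^{-m-1}$. By (5),

$$\pi(E\setminus E')\ge2^{-n-1}. \tag{6}$$

Any list of the support of $\pi$ therefore contains a solution. This proves part 2.

For part 3, suppose that the solution $x^\star$ is unique, and fix $l\in[m]$. Before Step 2, append to the circuit $\mathsf{Su}$ gates that compute a flag, equal to $1$ exactly when $x$ is a solution with $x_l=1$. Before applying Lemma 1, add a further agent $0$ with

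$$g_0=2^{n+3}\,\mathbf 1\{a\in E,\ \text{flag}=1\}-1.$$

This is again a step function of one affine form. The other agents' gains do not depend on $a_0$, so (6) still holds.

If $x_l^\star=0$, then $g_0=-1$ everywhere, and (1) gives $\pi(a_0=1)\le\eta\le2^{-n-3}$.

If $x_l^\star=1$, the deviation of agent $0$ to action $1$ gives $2^{n+3}\,\pi(E\setminus E',\ a_0=0)\le1+\eta\le2$. Together with (6), this yields $\pi(a_0=1)\ge2^{-n-2}$.

The marginal of agent $0$ thus reveals $x_l^\star$, and $m$ such games reveal $x^\star$. ∎
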